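# Stochastic AUC Maximization at the Minimax Rate with $\widetilde O(n^{1/3})$ Bits of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass AUC maximization with the square loss in the setting of Liu et al. (2018), where the features are bounded in Euclidean norm and the learner competes with an $\ell_1$ ball. Their algorithm and its successors converge at the rate $\widetilde O(1/n)$ with a constant that depends on the conditioning of the problem, and they store vectors of the full dimension $d$. We remove both limitations. For a fixed class ratio, our algorithm has excess risk $\widetilde O(\min\{d/n,\,n^{-2/3}\})$ with high probability on every distribution. It uses only $\widetilde O(\min\{d,\,n^{1/3}\})$ bits, including its random seeds and its output. With a smaller budget of $\widetilde O(K)$ bits, the excess risk increases by $\widetilde O(1/K^2)$. Lower bounds show that the rate, the memory, and the dependence on the budget are all optimal up to logarithmic factors.

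## 1. Introduction

The area under the ROC curve (AUC) measures how often a score function ranks a positive example above a negative one. It is widely used when one class is rare, as in click prediction or fraud detection. In such applications the examples arrive in a stream, and the number $d$ of possible features may far exceed the number $n$ of examples.

AUC is defined on pairs, so a streaming algorithm must remember something about the past. For the square surrogate, Ying et al. (2016) showed that $O(d)$ numbers suffice for a rate of $\widetilde O(1/\sqrt n)$. The FSAUC algorithm of Liu et al. (2018) improved the rate to $\widetilde O(1/n)$ over an $\ell_1$ ball.

That result leaves two questions. First, its proof uses a quadratic growth constant that can be arbitrarily large, so it gives no fast rate uniformly over distributions. Second, its memory is linear in $d$, even though every model in an $\ell_1$ ball has a short approximate description. Can such a description be found in one pass, from the optimal number of examples, using little more space than the description itself?

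We show that it can. The proposed algorithm, SKAUC (**SK**etched **AUC** maximization), maintains a sparse vector together with a ridge regression on hashed features. It selects the sparse coordinates by Frank–Wolfe steps on sketched gradients. A sketch is inaccurate when the gradient has a large Euclidean norm, which can happen even at the constrained optimum. The key observation is that in this case a second set of hashed features lowers the risk by enough to pay for the inaccuracy. Our contributions are as follows.

- We give a one-pass algorithm that attains the minimax rate, up to logarithmic factors, with $\widetilde O(\min\{d,n^{1/3}\})$ bits. It needs no growth, sparsity, incoherence, or noise condition. To our knowledge, no earlier AUC algorithm has a rate faster than $n^{-1/2}$ with memory sublinear in $d$.
- We determine the best excess risk for a given sample size and memory budget, up to logarithmic factors in the risk and the budget.

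## 2. Related Work

Zhao et al. (2011) keep a buffer of examples, and Gao et al. (2013) keep covariance matrices. The saddle point formulation of Ying et al. (2016) reduced the storage to $O(d)$. Rates of $\widetilde O(1/n)$ were then obtained over the $\ell_1$ ball (Liu et al., 2018), with strongly convex regularizers (Natole et al., 2018), under error bound conditions (Yan et al., 2019), and under quadratic growth without a bounded domain (Lei & Ying, 2021). Zhou et al. (2020) reduce the time per example for sparse data. These methods keep a weight for each feature, and their fast rates depend on a curvature constant. See Yang & Ying (2022) for a survey.

For ordinary least squares, Bach & Moulines (2013) obtained an $O(d/n)$ rate without strong convexity. Flammarion & Bach (2017) extended it to constrained problems, with the error measured in Mahalanobis distance. Recent single-pass methods sharpen the dependence on the instance (Chen et al., 2026; Jiang & Pananjady, 2026). All of them store $d$-dimensional iterates. With unlimited memory, the exponent $2/3$ follows from entropy bounds for convex hulls (Ball & Pajor, 1990) and localization (Bartlett et al., 2005). Our contribution is to attain it with the least possible memory.

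The closest work on learning with sublinear memory uses the CountSketch of Charikar et al. (2002). Steinhardt & Duchi (2015) treat sparse regression with isotropic features, where the sample size must grow with the ratio of $d$ to the memory. Tai et al. (2018) recover the large weights of an $\ell_2$-regularized classifier. Random projection or feature hashing alone (Maillard & Munos, 2009; Weinberger et al., 2009) has approximation error $\widetilde O(1/k)$ with $k$ features. Our error is $\widetilde O(1/k^2)$.

Finally, several of our tools are known. Lemma 1(c) is a ridge embedding bound of the kind used for Nyström approximation (Alaoui & Mahoney, 2015). The analysis of averaged stochastic gradients follows Polyak & Juditsky (1992). The Frank–Wolfe inequality with an inexact oracle is standard (Jaggi, 2013), and the binary tree of gradient differences is adapted from Asi et al. (2021). The new steps are the gradient estimator of Lemma 3 and the cancellation of the sketching error in Lemmas 4 and 5.

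## 3. Algorithm and Main Result

### 3.1. Preliminaries and Notations

We receive $n$ i.i.d. examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ with $\|x\|_2\le\kappa$. Let $p=\Pr(y=1)\in(0,1)$, which is unknown, and let $q=p(1-p)$. The risk and the benchmark are
$$L(w)=\mathbb E\big[(1-w^\top(x-x'))^2\mid y=1,\ y'=-1\big],\qquad L_R=\min_{\|w\|_1\le R}L(w).$$
If $\mu_\pm$ are the class means, the saddle function $f$ used by Liu et al. (2018) satisfies
$$\max_\alpha f(w,a,b,\alpha)=q\big[L(w)-1+(a-w^\top\mu_+)^2+(b-w^\top\mu_-)^2\big].$$
When the auxiliary variables $a,b$ take their optimal values, the gap in their Theorem 1 is therefore $q(L(w)-L_R)$. We bound $L(w)-L_R$ directly, as in their Corollary 1.

**Normalization.** For the upper bound, divide the features by $2\kappa$ and multiply the weights by $2\kappa$. The difference $u=x-x'$ between a positive and a negative example then satisfies $\|u\|\le1$, where $\|\cdot\|$ is the Euclidean norm. Fix $w_*$ in the ball with $L(w_*)=L_R$, so that $\|w_*\|_1\le\rho:=\max\{1,2\kappa R\}$. Put
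$$F=L/2,\qquad H=\mathbb E[uu^\top],\qquad \|v\|_H^2=v^\top Hv.$$
Note that $\operatorname{tr}H\le1$. Let $\sigma$ be the smallest nonzero eigenvalue of $H$, with $\sigma=1$ if $H=0$.

For a confidence parameter $\delta$, set $\ell=\lceil C_0\ln(2nd\rho/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant. The letters $C,c$ denote positive absolute constants independent of $C_0$. The notation $\widetilde O$ hides powers of $\ell$.

**Pairs.** We split the stream into consecutive blocks of two examples. A block with different labels is a *pair* and supplies one vector $u$. Other blocks are discarded. Conditionally on the labels, these vectors are i.i.d.

**Sketches.** Let $k$ be a power of two. A CountSketch is a matrix $U\in\mathbb R^{1024k\times d}$ with one nonzero entry in each column. The row positions are uniform and pairwise independent. Independently of them, the entries are uniform $2\ell$-wise independent signs. A *sketch* is a normalized stack
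$$S=\ell^{-1/2}[U_1;\dots;U_\ell]$$
of independent CountSketches. For $k<2d$, polynomial hashing represents $S$ by a seed of $O(\ell^3)$ bits. From the seed and $Sr$, one can compute any coordinate of
$$\operatorname{dec}_S(r)_j=\operatorname{median}_{i\le\ell}\,(U_i^\top U_ir)_j .$$

**Memory.** The nonzero entries of each example are read once. We count all stored bits, including the seeds and the representation of the output.

### 3.2. Algorithm and its Convergence

SKAUC is given in Algorithm 1. Its input $K\in[1,\infty]$ is a memory budget. Lines 3–7 select at most $k\ell$ coordinates, and lines 8–9 fit the final model. Both parts use the averaged stochastic gradient method in Algorithm 2.

**Algorithm 1** SKAUC$(K)$

1. Count the pairs among the first $\lfloor n/2\rfloor$ examples, and let $N$ be half the count, rounded down. Take all further pairs from the next $\lfloor n/2\rfloor$ examples. Return $0$ if they run out.
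2. Let $k\ge 1$ be the largest power of two with $k\le K$, $k<2d$ and $2k^3\ell^6\le N$. Return $0$ if there is none. Set $\gamma=1/(k\ell^4)$ and $w_0=0$, and draw a sketch $S$.
3. **For** $t=0,\dots,k\ell-1$, with $h=\gcd(t,k)$, do lines 4–7.
4. If $h=k$, set $r_t=\mathrm{PROBE}(u\mapsto1-w_t^\top u,\ k)$.
5. If $h<k$, set $r_t=r_{t-h}+\mathrm{PROBE}(u\mapsto(w_{t-h}-w_t)^\top u,\ h)$.
6. Choose $j_t\in\arg\max_j|r_{t,j}|$ and set $s_t=\rho\operatorname{sign}(r_{t,j_t})e_{j_t}$.
7. Set $w_{t+1}=(1-1/k)w_t+s_t/k$.
8. Let $J=\{j_t:t<k\ell\}$ if $k<d$, and $J=\{1,\dots,d\}$ otherwise. Draw a new sketch $S'$ and define $\Phi u=(u_J,Su,S'u)$.
9. With $T=\lfloor N/2\rfloor$ and $\nu=32/(\gamma T)$, compute $\bar\theta=\mathrm{RIDGE}(\Phi,1,\nu,T)$.
10. **Return** $\widehat w=\Phi^\top\bar\theta$, represented by $\bar\theta$, $J$ and the two seeds.

**Algorithm 2** RIDGE$(\Phi,\psi,\nu,T)$

1. Set $\theta_1=0$.
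2. For $i=1,\dots,T$, take a new $u_i$ and set
$$z_i=\Phi u_i,\qquad \epsilon_i=\psi(u_i)-\theta_i^\top z_i,\qquad \theta_{i+1}=\theta_i+\gamma(\epsilon_iz_i-\nu\theta_i).$$
3. **Return** $\bar\theta=T^{-1}\sum_{i\le T}\theta_i$.

**Algorithm 3** PROBE$(\psi,h)$

1. Draw a new sketch $\Gamma$ and set $T=\ell^4k^2h$.
2. Run $\mathrm{RIDGE}(S,\psi,1/k,T)$. During that run, accumulate $\Gamma\widehat r$, where $\widehat r=T^{-1}\sum_i\epsilon_iu_i$.
3. **Return** $\operatorname{dec}_\Gamma(\widehat r)$, represented by $\Gamma\widehat r$ and the seed.

The vector $r_t$ is never written out. It is a sum of at most $1+\log_2k$ probe outputs, and line 6 evaluates it one coordinate at a time.

**Theorem 1.** *Let $\delta\in(0,1)$, $K\in[1,\infty]$ and $D=\min\{K,d,(qn)^{1/3}\}$. For every $n$ and every distribution with $\|x\|_2\le\kappa$, with probability at least $1-\delta$,*
$$L(\widehat w)-L_R\le C\rho^2\left(\frac{\ell^8D}{qn}+\frac{\ell^2}{K^2}\,\mathbb I\big[K<2\min\{d,1/\sigma\}\big]\right).$$
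*On the same event, SKAUC uses $O((1+D)\ell^4)$ bits and total time $\widetilde O(\mathrm{nnz}+(1+D)(n+d))$, where $\mathrm{nnz}$ is the number of nonzero entries in the stream. It never uses more than $O(K\ell^4)$ bits.*

Taking $K=\infty$ and $K=2/\sigma$ gives the following two guarantees.

**Corollary 1.** *With probability at least $1-\delta$:*

*(i) SKAUC$(\infty)$ uses $\widetilde O(1+\min\{d,(qn)^{1/3}\})$ bits and satisfies*
$$L(\widehat w)-L_R\le\widetilde O\Big(\rho^2\min\Big\{\frac d{qn},\frac1{(qn)^{2/3}}\Big\}\Big).$$

*(ii) SKAUC$(2/\sigma)$ uses $\widetilde O(1/\sigma)$ bits and satisfies $L(\widehat w)-L_R\le\widetilde O(\rho^2/(\sigma qn))$.*

**Remark.** For fixed $d$, part (i) gives the $\widetilde O(1/n)$ rate of Liu et al. (2018) without their growth constant $c_{\rm qg}$ and without their requirement $n\gtrsim q^{-2}$. If an unconstrained minimizer lies in the interior of the ball, applying their Lemma 2 along an eigenvector of $H$ gives $1/\sigma\le4q\kappa^2c_{\rm qg}^2$. Part (ii) then gives the rate $\widetilde O(\rho^2\kappa^2c_{\rm qg}^2/n)$ with memory only polylogarithmic in both $d$ and $n$.

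**Remark.** The improvement has two costs. The factor $\ln(1/\delta)$ appears with a higher power, and $\widehat w$ competes with the $\ell_1$ ball without necessarily belonging to it. The output is still a linear score, and rescaling it into the ball does not change its AUC.

The next theorem holds for arbitrary outputs in $\mathbb R^d$.

**Theorem 2.** *Fix $p,n,d$ with $qn\ge1$, and suppose $\kappa R\ge1$.*

*(a) For every learner there is a distribution with $\Pr(y=1)=p$ and $\|x\|_2\le\kappa$ on which, with probability at least $1/7$,*
$$L(\widehat w)-L_R\ge\frac{\min\{d,(qn)^{1/3}\}}{512\,qn}.$$

*(b) Suppose the output is determined by $B$ stored bits and a random string independent of the data, where $1\le B\le d/16$. Then there is such a distribution on which $L(\widehat w)-L_R\ge1/(1024B^2)$ with probability at least $1/2$.*

**Remark.** For fixed $\kappa R\ge1$, part (a) matches the rate in Corollary 1(i), and part (b) matches the term $K^{-2}$ in Theorem 1. Part (b) also shows that attaining the rate in Corollary 1(i) requires $\widetilde\Omega(\min\{d,(qn)^{1/3}\})$ bits.

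## 4. Convergence Analysis

Call an event *likely* if it fails with probability at most $(2nd)^Ce^{-c\ell}$. Statements about a subroutine are conditional on everything preceding its call. We intersect only polynomially many likely events, so their intersection has probability at least $1-\delta$ when $C_0$ is large.

We use two standard inequalities.

**(B1)** (Pinelis, 1994, Theorem 3.4.) If Euclidean martingale differences satisfy $\|X_i\|\le a$ and $\sum_i\mathbb E[\|X_i\|^2\mid\text{past}]\le v$, then $\|\sum_iX_i\|\le C(\sqrt{v\ell}+a\ell)$ with probability at least $1-2e^{-\ell}$.

**(B2)** (Tropp, 2012, Theorem 1.4.) If independent, centered, symmetric $d\times d$ matrices satisfy $X_i\preceq I$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then
$$\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le d\exp\Big(-\frac{t^2}{2v+2t/3}\Big).$$

The first two lemmas concern sketches and Algorithm 2.

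**Lemma 1.** *For a sketch $S$ and a fixed vector $r$, the following are likely.*

*(a) $\|\operatorname{dec}_S(r)-r\|_\infty\le\|r\|/\sqrt k$.*

*(b) $\Pr_u(\|Su\|^2>16\ell)\le e^{-\ell}$.*

*(c) For all $v$, $\ \min_\theta\{\|v-S^\top\theta\|_H^2+\|\theta\|^2/k\}\le2\|v\|^2/k$.*

*(d) If $k\ge1/\sigma$, then for every $v$ there is a $\theta$ with $\|v-S^\top\theta\|_H=0$ and $\|\theta\|^2\le2\|v\|^2$.*

**Lemma 2.** *Run RIDGE for $T\le n$ steps with $0<\nu\le1$. Suppose that $z=\Phi u$ has dimension at most $2049k\ell$, and that $\|z\|^2\le33\ell$ and $|\psi|\le Y$ almost surely. Let $\theta^\circ$ minimize*
$$\mathcal R(\theta)=\tfrac12\mathbb E(\psi-\theta^\top z)^2+\tfrac\nu2\|\theta\|^2,$$
*and put $\beta=Y+\|\theta^\circ\|$. The following are likely.*

*(a) $\|\theta_i-\theta^\circ\|\le2\beta$ for all $i\le T+1$.*

*(b) If $\nu=32/(\gamma T)$, then $\frac12\mathbb E(\psi-\bar\theta^\top z)^2\le\mathcal R(\theta^\circ)+\nu Y^2/4$.*

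For the remaining lemmas, fix $S$ satisfying Lemma 1(b)–(d). For the analysis only, replace $u$ by $0$ whenever $\|Su\|^2>16\ell$. Expectations in Lemmas 3–5 refer to this truncated law. Write $F_1$ and $H_1$ for the corresponding versions of $F$ and $H$. Since $H_1\preceq H$, Lemma 1(c) also holds for $H_1$. Define
$$A=SH_1S^\top+I/k,\qquad V=H_1S^\top A^{-1},\qquad \Pi=I-VS.$$
The minimizer in Lemma 1(c), with $H_1$ in place of $H$, is $V^\top v$. Hence
$$\mathbb E(v^\top\Pi u)^2+\|V^\top v\|^2/k\le2\|v\|^2/k\qquad\text{for all }v.\tag{1}$$
For a target $\psi$, define its ridge coefficient and residual correlation by
$$\theta_\psi=A^{-1}S\,\mathbb E[\psi u],\qquad r_\psi=\mathbb E[(\psi-\theta_\psi^\top Su)u]=\Pi\,\mathbb E[\psi u].$$
Both are linear in $\psi$.

**Lemma 3.** *If $|\psi|\le Y$ and $1\le h\le k$, it is likely that*
$$\|\mathrm{PROBE}(\psi,h)-r_\psi\|_\infty\le\frac{\|r_\psi\|}{\sqrt k}+\frac{C(Y+\|\theta_\psi\|)}{kh}.$$

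Lines 3–7 are inexact Frank–Wolfe steps on the convex quadratic
$$G(w)=\min_\theta\Big\{F_1(w+S^\top\theta)+\frac{\|\theta\|^2}{2k}\Big\}.$$
For $\psi=1-w^\top u$, the minimizer is $\theta(w)=\theta_\psi$, and $\nabla G(w)=-r_\psi$. The quadratic form of $\nabla^2G$ is the left side of (1). Thus
$$G\le F_1,\qquad 0\preceq\nabla^2G\preceq(2/k)I.\tag{2}$$
Define
$$\mathcal E(w)=k\|\nabla G(w)\|^2+\|\theta(w)\|^2/k.$$
This quantity controls the error of the probes. It also measures how far the final regression can improve on $G(w)$.

**Lemma 4.** *It is likely that some $t\le k\ell$ satisfies*
$$G(w_t)-\mathcal E(w_t)/32\le F_1(w_*)+C\rho^2\ell^2/k^2.$$

**Lemma 5.** *Fix $J$ and a vector $w$ supported on $J$ with $\|w\|_1\le\rho$. Let $\nu\le1/(8k\ell)$. Over the draw of $S'$, it is likely that some $\omega$ satisfies*
$$F_1(\Phi^\top\omega)+\tfrac\nu2\|\omega\|^2\le G(w)-\mathcal E(w)/32+\tfrac\nu2\rho^2.$$

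### 4.1. Proof of Lemma 1

Let $m=1024k$. For fixed $a,b$ and a CountSketch $U$, the variable $a^\top(U^\top U-I)b$ is centered, and
$$\mathbb E\big(a^\top(U^\top U-I)b\big)^2=\frac1m\sum_{i\ne j}(a_i^2b_j^2+a_ib_ia_jb_j)\le\frac2m\|a\|^2\|b\|^2.\tag{3}$$

(a) By (3) and Chebyshev's inequality, a single block misestimates $r_j$ by more than $\|r\|/\sqrt k$ with probability at most $1/512$. At least half the blocks do so with probability at most $2^\ell512^{-\ell/2}\le e^{-\ell}$. Take a union bound over $j$.

(b) Fix $u$ and the row positions. Khintchine's inequality of order $2\ell$ requires only $2\ell$-wise independence. It bounds the $L^\ell$ norm of a squared coordinate of $U_iu$ by $2\ell$ times the sum of $u_j^2$ over that row. By Minkowski's inequality, $\|Su\|^2$ has $L^\ell$ norm at most $2\ell$. Therefore
$$\Pr_{S,u}(\|Su\|^2>16\ell)\le8^{-\ell}\le e^{-2\ell}.$$
Markov's inequality over $S$ gives (b).

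(c) Let $W=H(H+I/k)^{-1}$, so that $0\preceq W\preceq I$ and $\operatorname{tr}W\le k$. The matrices
$$X_i=W^{1/2}(I-U_i^\top U_i)W^{1/2}$$
are centered and satisfy $X_i\preceq I$. Applying (3) to each coordinate of $X_iv$ gives $\mathbb E\|X_iv\|^2\le(2k/m)\|v\|^2$. By (B2), it is likely that $\ell^{-1}\sum_iX_i\preceq I/4$. With $M=H^{1/2}S^\top SH^{1/2}$, this reads
$$M\succeq\tfrac34H-\tfrac1{4k}I.\tag{4}$$
In particular, $M+I/k\succeq H/2$. The minimum in (c) equals $k^{-1}v^\top H^{1/2}(M+I/k)^{-1}H^{1/2}v$, which is at most $2\|v\|^2/k$.

(d) If $k\ge1/\sigma$, then (4) gives $M\succeq H/2$ on the range of $H$. Both matrices vanish on the kernel of $H$. The vector $\theta=SH^{1/2}M^+H^{1/2}v$ therefore satisfies $H^{1/2}S^\top\theta=H^{1/2}v$ and $\|\theta\|^2=v^\top H^{1/2}M^+H^{1/2}v\le2\|v\|^2$. ∎

### 4.2. Proof of Lemma 2

Let $\Sigma=\mathbb E[zz^\top]+\nu I$ and $P=I-\gamma\Sigma$. Then $0\preceq P\preceq I$. Write $\mathbb E_i$ for expectation conditional on the past before step $i$, and put
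$$\Delta_i=\theta_i-\theta^\circ,\qquad\zeta_i=\epsilon_iz_i-\mathbb E_i[\epsilon_iz_i].$$
The update is $\Delta_{i+1}=P\Delta_i+\gamma\zeta_i$, so
$$\Delta_{i+1}=P^i\Delta_1+\gamma\sum_{j\le i}P^{i-j}\zeta_j.\tag{5}$$
Let $\chi_i=\mathbb I[\|\Delta_i\|\le2\beta]$, which is determined before step $i$. When $\chi_i=1$, we have $\|\theta_i\|\le3\beta$ and $|\epsilon_i|\le C\sqrt\ell\,\beta$. Consequently,
$$\|\chi_i\zeta_i\|\le C\ell\beta,\qquad\mathbb E_i[\chi_i\zeta_i\zeta_i^\top]\preceq C\ell\beta^2\Sigma.\tag{6}$$

(a) Fix $i$, and replace each $\zeta_j$ in the noise term of (5) by $\chi_j\zeta_j$. Since $\sum_{j\ge0}P^{2j}\Sigma\preceq I/\gamma$, its total conditional variance is at most $C\gamma k\ell^2\beta^2$. By (B1), it is likely that for every $i$ its norm is at most
$$C\beta\big(\sqrt{\gamma k\ell^3}+\gamma\ell^2\big)\le\beta.$$
The last inequality uses $\gamma=1/(k\ell^4)$ and the choice of $C_0$. Since $\|\Delta_1\|\le\beta$, induction in (5) shows that every $\chi_i$ equals one.

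(b) Averaging (5) gives
$$\Sigma^{1/2}(\bar\theta-\theta^\circ)=\frac{\Sigma^{-1/2}(I-P^T)\Delta_1}{\gamma T}+\frac1T\sum_{j<T}\Sigma^{-1/2}(I-P^{T-j})\zeta_j,$$
where $P^T$ is the $T$-th power. For each eigenvalue $a$ of $\Sigma$, we have $1-(1-\gamma a)^T\le\sqrt{\gamma aT}$. The first term thus has norm at most $\beta/\sqrt{\gamma T}$.

Insert the indicators $\chi_j$ in the second term. By (6), its total conditional variance is at most $Ck\ell^2\beta^2/T$. Its increments are at most $C\ell\beta/(T\sqrt\nu)\le C\ell\beta\sqrt{\gamma/T}$. By (B1), it is likely that its norm is at most
$$\frac{C\beta}{\sqrt{\gamma T}}\big(\sqrt{\gamma k\ell^3}+\gamma\ell^2\big)\le\frac\beta{\sqrt{\gamma T}}.$$
Hence $Z:=\|\bar\theta-\theta^\circ\|_\Sigma^2$ satisfies
$$Z\le\frac{4\beta^2}{\gamma T}\le\frac\nu4\big(Y^2+\|\theta^\circ\|^2\big)\le\frac\nu4Y^2+\frac\nu2\|\bar\theta\|^2+\frac Z2.$$
So $Z/2\le\nu Y^2/4+\nu\|\bar\theta\|^2/2$. Substitute this into $\mathcal R(\bar\theta)=\mathcal R(\theta^\circ)+Z/2$ and cancel $\nu\|\bar\theta\|^2/2$. ∎

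### 4.3. Proof of Lemma 3

Put $\beta=Y+\|\theta_\psi\|$, $b=\mathbb E[\psi u]$ and $\xi=T^{-1}\sum_i(\epsilon_iu_i-\mathbb E_i[\epsilon_iu_i])$. The definition of $\widehat r$ and the sum of the RIDGE updates give
$$\widehat r=b+\xi-H_1S^\top\bar\theta,\qquad S\widehat r-\bar\theta/k=\theta_{T+1}/(\gamma T).$$
Since $\gamma T=kh$, we get $A\bar\theta=S(b+\xi)-\theta_{T+1}/(kh)$. Eliminating $\bar\theta$ yields
$$\widehat r-r_\psi=\Pi\xi+\frac{V\theta_{T+1}}{kh}.\tag{7}$$
The noise is multiplied by $\Pi$ because the regression and the correlation use the same examples.

By (1), $\|V\|\le\sqrt2$. On the event of Lemma 2(a), the last term in (7) therefore has norm at most $C\beta/(kh)$.

We also have $\|\Pi u\|\le C\sqrt\ell$, and (1) gives $\mathbb E(\Pi u)_j^2\le2/k$ for every $j$. Insert the indicators $\chi_i$ from the preceding proof into the martingale $\Pi\xi$. Its increments are then at most $C\ell\beta/T$. Its total conditional variance is at most $C\ell\beta^2/(kT)$ in each coordinate, and at most $C\ell^2\beta^2/T$ as a vector. By (B1), it is likely that
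$$\|\Pi\xi\|_\infty+\frac{\|\Pi\xi\|}{\sqrt k}\le C\beta\Big(\frac{\ell^{3/2}}{\sqrt{kT}}+\frac{\ell^2}T\Big)\le\frac{C\beta}{kh},$$
where we used $T=\ell^4k^2h$ and $h\le k$.

Finally, $\Gamma$ is independent of $\widehat r$. By Lemma 1(a), the decoding error is at most $(\|r_\psi\|+\|\widehat r-r_\psi\|)/\sqrt k$. Combining this with (7) proves the lemma. ∎

### 4.4. Proof of Lemma 4

Divide the iterations into $\ell$ epochs of length $k$. We first apply Lemma 3 to each probe.

In line 4, we have $r_\psi=-\nabla G(w_t)$ and can take $Y=2\rho$. The error is at most
$$\frac{\|\nabla G(w_t)\|}{\sqrt k}+\frac{C(\rho+\|\theta(w_t)\|)}{k^2}\le C\Big(\frac{\sqrt{\mathcal E(w_t)}}k+\frac\rho{k^2}\Big).$$
In line 5, the vector $v=w_{t-h}-w_t$ has norm at most $2\rho h/k$. Here $Y=\|v\|$, $\theta_\psi=V^\top v$, and $r_\psi=\nabla G(w_{t-h})-\nabla G(w_t)$. The error is at most
$$\frac{\sqrt{\mathcal E(w_t)}+\sqrt{\mathcal E(w_{t-h})}}k+\frac{C\rho}{k^2}.$$
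Passing from $t$ to $t-h$ clears the lowest nonzero binary digit of $t$. After at most $\log_2k$ such steps we reach the start $t_0$ of the epoch. The exact probe values telescope, so
$$\|r_t+\nabla G(w_t)\|_\infty\le C\ell\Big(\frac\rho{k^2}+\frac1k\max_{t_0\le s\le t}\sqrt{\mathcal E(w_s)}\Big).\tag{8}$$

Let $a_t=G(w_t)-F_1(w_*)$. By the choice of $s_t$, we have $r_t^\top(s_t-w_*)\ge0$. By convexity and $G\le F_1$, we have $\nabla G(w_t)^\top(w_*-w_t)\le-a_t$. The smoothness bound (2) now gives
$$a_{t+1}\le\Big(1-\frac1k\Big)a_t+\frac1k\Big(2\rho\|r_t+\nabla G(w_t)\|_\infty+\frac{4\rho^2}{k^2}\Big).\tag{9}$$

If $\mathcal E(w_t)>32a_t$ for some $t$, that iterate proves the lemma. Otherwise $0\le\mathcal E(w_t)\le32a_t$ for all $t$. Substituting (8) into (9) and applying Young's inequality, we obtain
$$a_{t+1}\le\Big(1-\frac1k\Big)a_t+\frac1{8k}\Big(\eta_*+\max_{t_0\le s\le t}a_s\Big),\qquad\eta_*=C\rho^2\ell^2/k^2.$$
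Put $\eta=\max\{a_{t_0},\eta_*\}$. By induction, $a_t\le\eta$ throughout the epoch. It follows that
$$a_{t_0+k}\le(e^{-1}+1/4)\eta\le\tfrac23\eta.$$
Since $a_0\le1/2$, we conclude that $a_{k\ell}\le\max\{(2/3)^\ell,\eta_*\}=\eta_*$. ∎

### 4.5. Proof of Lemma 5

Let $g=\nabla G(w)$, $v=-kg/2$, $\theta'=\theta(w+v)$ and $w'=w+v+S^\top\theta'$. By (2),
$$F_1(w')=G(w+v)-\frac{\|\theta'\|^2}{2k}\le G(w)-\frac k4\|g\|^2-\frac{\|\theta'\|^2}{2k}.\tag{10}$$
Also, $\nabla F_1(w')=\nabla G(w+v)=(I-\frac k2\nabla^2G)g$ has norm at most $\|g\|$. Since $\theta(w)=\theta'+V^\top v$, we have $\|\theta(w)\|^2\le2\|\theta'\|^2+k^2\|g\|^2$. Therefore
$$\mathcal E(w)\le2\big(k\|g\|^2+\|\theta'\|^2/k\big).\tag{11}$$

The step $v$ may be dense, so we replace it by a hashed copy. For a block $U$ of $S'$, let $\Delta=(U^\top U-I)v$. Then
$$F_1(w'+\Delta)-F_1(w')\le|\nabla F_1(w')^\top\Delta|+\tfrac12\|\Delta\|_{H_1}^2.$$
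By (3), with $m=1024k$, the right side has expectation at most
$$\sqrt{2/m}\,\|g\|\|v\|+\|v\|^2/m\le k\|g\|^2/32.$$
Moreover, $\mathbb E\|Uv\|^2=k^2\|g\|^2/4$. By Markov's inequality, with probability at least $1/2$ both of the following hold:
$$F_1(w'+\Delta)\le F_1(w')+k\|g\|^2/8,\qquad\|Uv\|^2\le k^2\|g\|^2.$$
Except with probability $2^{-\ell}$, some block of $S'$ has both properties.

Let $\omega=(w_J,\theta',\theta'')$, where $\theta''$ equals $\sqrt\ell\,Uv$ on that block and zero elsewhere. Then $\Phi^\top\omega=w'+\Delta$ and $\|\omega\|^2\le\rho^2+\|\theta'\|^2+\ell k^2\|g\|^2$. Using (10) and $\nu\le1/(8k\ell)$, we get
$$F_1(\Phi^\top\omega)+\frac\nu2\|\omega\|^2\le G(w)-\frac1{16}\Big(k\|g\|^2+\frac{\|\theta'\|^2}k\Big)+\frac\nu2\rho^2.$$
The lemma follows from (11). ∎

### 4.6. Proof of Theorem 1

**Number of pairs.** Each half of the stream supplies $\mathrm{Bin}(\lfloor n/4\rfloor,2q)$ pairs. If $qn<\ell^2$, Chernoff's bound makes it likely that $N<2\ell^6$. If $qn\ge\ell^2$, it makes it likely that $qn/9\le N\le qn$ and that the second half contains at least $N$ pairs.

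On these events, line 2 returns zero only when $qn\le18\ell^6$. The risk bound then holds because $L(0)=1$. We may therefore condition on the labels and assume that $k$ exists, that $N\asymp qn$, and that $N$ pairs are available. In particular, $k\le2D$.

Within an epoch, the values of $h$ sum to $k(1+\frac12\log_2k)\le k\ell$. All probes together thus use at most $k^3\ell^6\le N/2$ pairs. In line 9 we have $T\ge k^3\ell^6$, so
$$1/n\le\nu\le1/(8k\ell),\qquad\nu\le Ck\ell^4/N.$$

**Truncation.** Analyze lines 3–7 with the truncated vectors defined before Lemma 3. In line 9, also replace $u$ by zero if $\|S'u\|^2>16\ell$, and call the resulting risk $F_2$. Then $\|\Phi u\|^2\le33\ell$, so Lemma 2 applies.

By Lemma 1(b), it is likely that none of the observed vectors is changed. The truncated run then coincides with the actual run. The same lemma gives, for every $w$,
$$|F_i(w)-F(w)|\le e^{-\ell}(1+\|w\|)^2,\qquad i=1,2.\tag{12}$$

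**Risk.** Take the first iterate satisfying Lemma 4. It is supported on $J$ and independent of $S'$. Lemma 5 gives a vector $\omega$ with
$$F_1(\Phi^\top\omega)+\tfrac\nu2\|\omega\|^2\le F_1(w_*)+C\rho^2(\ell^2/k^2+\nu).$$
Lemma 2(b) gives
$$F_2(\widehat w)\le F_2(\Phi^\top\omega)+\tfrac\nu2\|\omega\|^2+\nu/4.$$

To apply (12), we bound the norms involved. Lemma 5 and $G(w_t)\le2\rho^2$ give $\|\omega\|^2\le5\rho^2/\nu$. Lemma 2(a) and $\nu\|\theta^\circ\|^2\le1$ give $\|\bar\theta\|^2\le C/\nu$. Finally, $\|\Phi\|^2\le1+2d$. Each change of risk at $w_*$, $\Phi^\top\omega$ or $\widehat w$ therefore costs at most $C\rho^2dne^{-\ell}\le\rho^2\nu$. We obtain
$$L(\widehat w)-L_R\le C\rho^2\Big(\frac{k\ell^4}N+\frac{\ell^2}{k^2}\Big).\tag{13}$$

If $k\ge d$, we can instead take $\omega=(w_*,0,0)$. If $k\ge1/\sigma$, we can take $\omega=(0,\theta,0)$, with $\theta$ from Lemma 1(d) for $v=w_*$. In both cases $F(\Phi^\top\omega)=F(w_*)$ and $\|\omega\|^2\le2\rho^2$. So the last term of (13) is absent whenever $k\ge\min\{d,1/\sigma\}$.

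By the maximality of $k$, one of three cases holds.

- If $k\ge d$, the last term of (13) is absent.
- If $16k^3\ell^6>N$, then $\ell^2/k^2\le16\ell^8k/N$.
- If $2k>K$, then $\ell^2/k^2\le4\ell^2/K^2$, and the term is absent when $K\ge2\min\{d,1/\sigma\}$.

Since $k\le2D$ and $N\ge qn/9$, each case gives the stated bound.

**Memory and time.** A pair enters the computation only through its sketches, its coordinates in $J$, and an inner product with a $k\ell$-sparse vector. These quantities are linear in the two examples and can be accumulated as their entries arrive. No example is stored.

Within an epoch, the probes needed for $r_{t+1}$, other than the new one, are among those needed for $r_t$. So only $O(\ell)$ sketches are kept at any time. Each has $O(k\ell)$ numbers and an $O(\ell^3)$-bit seed. The list of $k\ell$ signed indices specifies all the $w_t$ exactly. With $O(\ell)$ bits per number, the total is $O(k\ell^4)$ bits.

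Each example costs $\widetilde O(\mathrm{nnz}(x)+k)$ time. All scans in line 6 together cost $\widetilde O(kd)$.

**Precision.** It remains to justify $O(\ell)$ bits per number. Use fixed-point arithmetic and return zero on overflow. When no vector is truncated, each RIDGE step is an affine map whose linear part $I-\gamma(z_iz_i^\top+\nu I)$ has norm at most one. All stored quantities are therefore bounded by a polynomial in $2nd\rho$. Rounding errors, including those in the input, are amplified by at most such a polynomial. The median is 1-Lipschitz in the maximum norm.

Thus $O(\ell)$ bits make each probe and the final regression agree with the exact computation on the same arguments to within $(2nd\rho)^{-10}$. Lemma 3 is applied conditionally on the past, so it does not matter if rounding changes a selected index. The errors are absorbed in (8) and in the first term of (13). ∎

### 4.7. Proof of Theorem 2

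We return to the original scaling. Exchanging the labels and negating the features preserves $L$, so assume $p\le1/2$.

Fix $s\le d$, $0<\alpha\le1/s$ and $\tau\in\{\pm1\}^s$. Let all negative examples be zero. A positive example is $\kappa\varepsilon e_j$, where $j$ is uniform on $\{1,\dots,s\}$ and $\varepsilon\in\{\pm1\}$ has conditional mean $\alpha\tau_j$. Then
$$L(w)=1-\alpha^2+\frac1s\sum_{j\le s}(\kappa w_j-\alpha\tau_j)^2.$$
The minimizer $\alpha\tau/\kappa$ has $\ell_1$ norm at most $1/\kappa\le R$. Let $\pi$ be the fraction of $j\le s$ with $\operatorname{sign}(\widehat w_j)\ne\tau_j$, taking $\operatorname{sign}(0)=1$. Then
$$L(\widehat w)-L_R\ge\alpha^2\pi.\tag{14}$$
Draw $\tau$ uniformly. Any probability bound proved on average over $\tau$ holds for at least one $\tau$.

(a) We use Assouad's argument. Take $s=\lfloor\min\{d,(pn)^{1/3}\}\rfloor$ and $\alpha=\frac14\sqrt{s/(pn)}$, so that $s\alpha\le1/4$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample distributions is
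$$\frac{pn}s\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{4pn\alpha^2}s=\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Each sign is therefore wrong with probability at least $1/4$. This gives $\mathbb E\pi\ge1/4$, and hence $\Pr(\pi\ge1/8)\ge1/7$. On that event, (14) is at least $s/(128pn)$. The claim follows from $s\ge\frac12\min\{d,(qn)^{1/3}\}$ and $p\le2q$.

(b) Take $s=16B$ and $\alpha=1/s$. Conditionally on the random string, there are at most $2^B$ possible outputs. For each fixed output, Hoeffding's inequality gives $\Pr_\tau(\pi\le1/4)\le e^{-s/8}$. With probability at least $1-2^Be^{-2B}\ge1/2$, every possible output has $\pi>1/4$. By (14), the excess risk is then at least $1/(1024B^2)$. ∎

## 5. Conclusion

For square-loss AUC maximization with Euclidean-bounded features and an $\ell_1$ benchmark, we have shown that the minimax rate is attainable in one pass with essentially the memory needed to describe an accurate model. The guarantee requires no quadratic growth constant, and in high dimensions the memory depends on $d$ only through logarithms. The result is theoretical: we have not optimized the constants or logarithmic factors, and we report no experiments. It remains open whether the same bounds hold when the output must lie in the $\ell_1$ ball, what the sharp dependence on large $\kappa R$ is, and whether the approach extends to other surrogate losses.
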